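# Convergence of Gradient Descent for Learning Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent with fixed step size on a diagonal linear recurrent network that is fitted to a stable single-input, single-output linear system of order $n$. Existing global guarantees for gradient descent on this task either restrict the system's characteristic polynomial or let the model grow with the system's memory length. We show that an unbalanced initialization removes both requirements. For every stable system with distinct poles, gradient descent on the population loss converges linearly to the exact system with probability $1-\delta$. The model has $2n$ modes, of which $n$ keep their random initial poles. For almost every complex system, $n$ modes suffice. No projection, regularization or restart is used. If poles are repeated or the order is overestimated, the method reaches any prescribed accuracy. In the proof, the imbalance reduces the dynamics to a flow of the poles, whose residual stays in the column span of the system's Hankel matrix. The constants depend on the system and are not explicit.

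## 1 Introduction

Our subject is gradient descent on the system identification objective

$$
f(\lambda,b,c)=\frac12\sum_{k\ge0}\Big|h_k-\sum_{j=1}^d c_jb_j\bar\lambda_j^{\,k}\Big|^2,\qquad |\lambda_j|<1,\quad b,c\in\mathbb C^d. \tag{1}
$$

Here $h$ is the impulse response of an unknown stable system of order $n$. The system maps a white, unit-variance input $x$ to $y_\ell=\sum_k h_kx_{\ell-k}$ plus independent noise. Then $2f$ is the excess mean squared error of the recurrent network

$$
\xi_\ell=\operatorname{diag}(\bar\lambda)\,\xi_{\ell-1}+b\,x_\ell,\qquad \hat y_\ell=c^{\top}\xi_\ell .
$$

The conjugate on $\lambda$ only simplifies later formulas. Complex diagonal recurrences are the basic layer of state-space sequence models [GGGR22, OSG+23], and (1) is the simplest problem in which their poles have to be learned.

Global convergence is not understood even for this problem. The iterates may leave the stable region, poles may collide, and the loss has degenerate saddles. Hardt, Ma and Recht [HMR18] proved convergence of a projected gradient method when the characteristic polynomial of the system satisfies a phase condition. For other systems, their bound on the model order grows like $1/(1-\rho)$, where $\rho$ is the spectral radius. To our knowledge, the following question has remained open:

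> Can gradient descent, without safeguards, learn an arbitrary stable system using a model whose size depends only on $n$?

We answer it affirmatively for the population loss (1), with $d=2n$. For almost every complex system we obtain the smallest possible size, $d=n$.

The approach comes from the analysis of matrix factorization by Ward and Kolda [WK23]. They give one factor size $\eta^{-1/2}$ and the other size $\eta^{1/2}$, where $\eta$ is the step size. They take the large factor to be a random sketch of the target, and observe that the residual then never leaves the target's column span. Each ingredient has a counterpart here.

We take $b$ as large as a constant times $\eta^{-1/2}$, and $c=0$. The output weights then solve a linear regression much faster than the poles move. After an all-pass factor is removed, the residual of that regression lies in the $n$-dimensional column span of the Hankel matrix of $h$, wherever the poles are. Finally, modes with fixed random poles replace $h$ by a random sketch of that matrix, which removes the degenerate saddles.

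There is one substantial difference. In [WK23] the slow factor is already adequate at initialization, and it is enough to show that it barely moves. Our slow variables start at random and must travel to the true poles. Most of our proof concerns that motion.

## 2 Preliminaries

Let $\mathbb D$ be the open unit disc. For a real function of $z=x+iy$, the gradient is $\nabla_z=\partial_x+i\partial_y=2\,\partial/\partial\bar z$. "Null" refers to Lebesgue measure.

We identify a square-summable sequence $g$ with $g(z)=\sum_kg_kz^k$ in the Hardy space $H^2$. The kernel $k_\lambda(z)=1/(1-\bar\lambda z)$ satisfies $\langle g,k_\lambda\rangle=g(\lambda)$. The backward shift is $Sg=(g-g(0))/z$. Its eigenspace for the eigenvalue $\bar\lambda$ is spanned by $k_\lambda$.

**Assumption 1 (System).** The impulse response $h\in H^2$ has a Hankel matrix $\mathbf H=(h_{k+l})_{k,l\ge0}$ of finite rank $n\ge1$. We write its column span as
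$$
\mathcal K=\operatorname{span}\{S^kh:k\ge0\}.
$$

The following facts hold for any $S$-invariant subspace $\mathcal K$ of dimension $n$. The eigenvalues $\bar a_1,\dots,\bar a_n$ of $S|_{\mathcal K}$ lie in $\mathbb D$, because $S^kg\to0$. We call the $a_i$ the *poles* and put $\rho=\max_i|a_i|$. Since $g(z)$ is the constant coefficient of $(I-zS)^{-1}g$, Cramer's rule and a dimension count give

$$
\mathcal K=\{R/D:\deg R\le n-1\},\qquad D(z)=\prod_{i=1}^n(1-\bar a_iz). \tag{2}
$$

The reciprocal polynomials are $\tilde R(z)=z^{n-1}\overline{R(1/\bar z)}$ and $\tilde D(z)=\prod_i(z-a_i)$.

**Assumption 2 (Gradient descent).** The model has $d=q+p$ modes. The poles $\lambda=(\lambda_1,\dots,\lambda_q)$ are trained and the poles $\varphi=(\lambda_{q+1},\dots,\lambda_d)$ are fixed. We allow $p=0$. All entries of $b$ and $c$ are trained. With $\theta=(\lambda,b,c)$, the update is
$$
\theta_{t+1}=\theta_t-\eta\nabla f(\theta_t).
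$$

An iterate is *stable* if all its poles lie in $\mathbb D$. The algorithm does nothing to enforce this.

**Assumption 3 (Initialization).** Draw $(\lambda,\varphi)$ from any distribution with a density on $\mathbb D^d$. Set $b_j=\beta$ and $c_j=0$ for all $j$, where, for a parameter $\gamma\in(0,1/2)$,

$$
\frac1\gamma\le\beta^2\le\frac\gamma\eta. \tag{3}
$$

In particular, $\eta\le\gamma^2$.

The loss depends on $b$ and $c$ only through $w_j=b_jc_j$:
$$
f=F(\lambda,w):=\tfrac12\Big\|h-\sum_{j=1}^dw_jk_{\lambda_j}\Big\|^2 .
$$
Let $\Omega\subset\mathbb D^d$ be the set of $(\lambda,\varphi)$ with pairwise distinct coordinates. On $\Omega$ the kernels are linearly independent. Suppressing $\varphi$ and regarding $\mathbb C^d$ as $\mathbb R^{2d}$, we can therefore write

$$
F(\lambda,w)=\psi(\lambda)+\tfrac12\big\langle w-w^*(\lambda),\,G(\lambda)(w-w^*(\lambda))\big\rangle, \tag{4}
$$

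where $\psi$, $w^*$ and $G\succ0$ are smooth. The *reduced flow* is

$$
\frac{d\lambda}{d\tau}=-\nabla\psi(\lambda). \tag{5}
$$

## 3 Main results

**Theorem 3.1 (Main result, informal).** *Let $h$ be a stable system of order $n$ with distinct poles, and let $\delta>0$. Take $q=p=n$. If $\gamma$ is small enough, then with probability at least $1-\delta$ every iterate is stable and, for all $\epsilon\in(0,1)$,*
$$
f(\theta_t)\le\epsilon\qquad\text{for all}\qquad t\ge\frac{C}{\eta}\Big(1+\log\frac1\epsilon\Big).
$$
*Neither $\gamma$ nor $C$ depends on $\epsilon$. For each choice of distinct poles and almost every complex numerator, the same holds with $q=n$ and $p=0$.*

Theorem 5.1 is the full statement, and also covers repeated poles and $q>n$. Three comments clarify its scope.

1. The model size and the initial poles do not depend on the memory length $1/(1-\rho)$. In the limit, the trained poles equal the true poles.

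2. Real systems form a null set among complex ones, so the last sentence of Theorem 3.1 says nothing about them. They are covered by the case $p=n$. In addition, Theorem 5.2 treats almost every real system with all poles trained, using the real-part readout common in practice.

3. The constants depend on $h$, $\delta$ and the initial distribution, and come from compactness arguments. We do not prove a polynomial running time. We use exact gradients and white inputs throughout.

### 3.1 Our contribution and prior work

The closest result is [HMR18]. It analyzes projected stochastic gradient descent in controllable canonical form. At the exact order, it requires the normalized characteristic polynomial to map a circle into a fixed wedge in the right half-plane. Its guarantees are polynomial and finite-sample, which ours are not. We remove the phase condition, the projection, and the dependence of the model size on $\rho$.

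For the related problem of output estimation, [USP+22] proves global convergence after adding a regularizer and a reconditioning step. Convex methods such as [HSZ17] predict well with fixed filters, but do not learn poles. The work [LHEL22] shows that long memory can produce long plateaus when linear recurrent networks are trained.

The landscape of this problem has a longer history. For white inputs and sufficient order, zero-counting arguments rule out spurious local minima in the polynomial parameterization [ÅS74, SS82]. This does not stop a gradient trajectory from reaching the stability boundary. The algorithm of [BCO91] eliminates the numerator, extends the reduced loss smoothly across that boundary, and changes the degree and restarts when the boundary is hit. The diagonal form has additional saddles where poles coincide [NJ89]. We use the ideas of zero counting and smooth extension from this literature. We add three facts: the reduced flow of the diagonal model never hits the boundary, its suboptimal critical points are generically strict saddles, and $n$ random modes make every system generic.

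Eliminating linear parameters is the method of variable projection [GP73]. Two-timescale limits of network training are studied in, for example, [MB23]. The recursion in Lemma 4.3 is the classical Takenaka–Malmquist expansion, in the form used in [QW11]. Conservation of imbalance appears in [DHL18]. The variant of [WK23] that starts the small factor at zero is from [XWZ+24].

## 4 Preliminary lemmas

We first show that the imbalance persists and forces the iterates to follow (5).

**Lemma 4.1 (Imbalance).** *Let $r=\nabla_wF$, $\Delta_j=|b_j|^2-|c_j|^2$ and $P_j=|b_j|^2+|c_j|^2$. One gradient step gives*

$$
w_j^+=w_j-\eta\,(P_j-\eta\bar w_jr_j)\,r_j,\qquad \Delta_j^+=(1-\eta^2|r_j|^2)\,\Delta_j. \tag{6}
$$

*Moreover, $|\Delta_j|\le P_j\le|\Delta_j|+2|w_j|$.*

*Proof.* By the chain rule, $b_j^+=b_j-\eta\bar c_jr_j$ and $c_j^+=c_j-\eta\bar b_jr_j$. Their product gives the first identity. In $|b_j^+|^2-|c_j^+|^2$ the terms linear in $\eta$ cancel, which gives the second. Finally, $P_j^2=\Delta_j^2+4|w_j|^2$. ∎

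**Proposition 4.2 (Tracking the reduced flow).** *Let $T\ge1$, and let $\mathcal C$ be a compact set of initial draws whose reduced flows stay in $\Omega$ on $[0,T]$. There are $\gamma_0,C>0$ such that the following holds for every draw in $\mathcal C$ whenever (3) holds with $\gamma\le\gamma_0$. The iterates are stable up to $t_*=\lfloor T/\eta\rfloor$, and at iteration $t_*$,*
$$
\|\lambda_{t_*}-\lambda(T)\|+\|w_{t_*}-w^*(\lambda(T))\|\le C\gamma,\qquad \beta^2/2\le\Delta_j\le\beta^2 .
$$

See Appendix B for the proof.

Next we express $\psi$ inside the column span $\mathcal K$. For a scalar $\mu$ with $|\mu|<1/\rho$, define
$$
M_\mu=(S-\bar\mu I)(I-\mu S)^{-1}:\mathcal K\to\mathcal K .
$$
These operators commute. Put
$$
\hat h=\prod_{j>q}M_{\lambda_j}h,\qquad g=\prod_{j\le q}M_{\lambda_j}\hat h,\qquad g_j=\prod_{i\le q,\ i\ne j}M_{\lambda_i}\hat h .
$$

**Lemma 4.3 (The residual stays in the column span).** *For $u\in\mathcal K$ and $|\mu|<1/\rho$,*

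$$
(z-\mu)\,(M_\mu u)(z)=(1-\bar\mu z)\,u(z)-(1-|\mu|^2)\,u(\mu), \tag{7}
$$

$$
\|M_\mu u\|^2=\|u\|^2-(1-|\mu|^2)\,|u(\mu)|^2. \tag{8}
$$

*On $\Omega$ we have $\psi=\frac12\|g\|^2$. This formula extends $\psi$ to a symmetric real-analytic function on a neighborhood of $\overline{\mathbb D}^{\,q}$.*

*Proof.* Let $|\mu|<1$ and $v=(zu-\mu u(\mu))/(z-\mu)$. Then $Sv=(u-u(\mu))/(z-\mu)$ and $v-\mu Sv=u$. Hence $M_\mu u=Sv-\bar\mu v$, which is (7). With the all-pass factor $B_\mu=(z-\mu)/(1-\bar\mu z)$, identity (7) reads
$$
u=(1-|\mu|^2)\,u(\mu)\,k_\mu+B_\mu\,M_\mu u .
$$
The second term vanishes at $\mu$, so it is orthogonal to the first. Multiplication by $B_\mu$ is an isometry, and (8) follows. Both identities extend to $|\mu|<1/\rho$ by real analyticity.

Apply this decomposition to $h$ successively at all $d$ poles. The result is
$$
h=\frac{N}{\prod_{j\le d}(1-\bar\lambda_jz)}+g\prod_{j\le d}B_{\lambda_j},\qquad \deg N\le d-1 .
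$$
On $\Omega$, the first term lies in the span of the $k_{\lambda_j}$, by a dimension count. The second vanishes at every $\lambda_j$, so it is orthogonal to that span. It is therefore the least-squares residual, and its norm is $\|g\|$. ∎

Write $\sigma_j=1-|\lambda_j|^2$. Differentiating (7) at $z=\mu$ gives $g(\lambda_j)=\sigma_jg_j'(\lambda_j)-\bar\lambda_jg_j(\lambda_j)$. Differentiating (8) in $\mu$ then gives

$$
2\,\frac{\partial\psi}{\partial\lambda_j}=-\overline{g_j(\lambda_j)}\;g(\lambda_j). \tag{9}
$$

**Lemma 4.4 (No instability and no collisions).** *The reduced flow from any point of $\mathbb D^q$ exists and stays in $\mathbb D^q$ for all $\tau\ge0$. If the entries of $\varphi$ are distinct, then for almost every $\lambda(0)$ we have $(\lambda(\tau),\varphi)\in\Omega$ for all $\tau\ge0$.*

*Proof.* By (9), $\dot\lambda_j=g_j(\lambda_j)\overline{g(\lambda_j)}$. Therefore
$$
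\dot\sigma_j=2|\lambda_j|^2|g_j(\lambda_j)|^2-2\sigma_j\operatorname{Re}\big(\lambda_j\,\overline{g_j(\lambda_j)}\,g_j'(\lambda_j)\big)\ge-C\sigma_j ,
$$
with $C$ uniform on the closed polydisc. So $\sigma_j(\tau)\ge e^{-C\tau}\sigma_j(0)>0$.

Since $\psi$ is symmetric, the vector field is tangent to each set $\{\lambda_i=\lambda_j\}$ with $i,j\le q$. By uniqueness of solutions, such a set cannot be reached from outside in finite time.

The set where a trained pole equals a given fixed pole has real dimension $2q-2$. The initial points whose trajectories meet it lie in a smooth image of a manifold of dimension $2q-1$, so they form a null set. ∎

All coordinates of the gradient turn out to be values of a single rational function.

**Lemma 4.5 (The gradient as a rational function).** *Write $g=R/D$ as in (2), and set $W=R\tilde R/(D\tilde D)$. If $\tilde D(\lambda_j)\ne0$, then $2\,\partial\psi/\partial\lambda_j=W(\lambda_j)$. If $\lambda_1=\lambda_2=\mu$ and $\tilde D(\mu)\ne0$, then*

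$$
\psi(\mu+\zeta,\mu-\zeta,\lambda_3,\dots,\lambda_q)=\psi(\lambda)+\operatorname{Re}\big(W'(\mu)\zeta^2\big)+o(|\zeta|^2). \tag{10}
$$

*Proof.* Write $g_j=R_j/D$. Multiplying (7) by $D$ gives
$$
(z-\lambda_j)R=(1-\bar\lambda_jz)R_j-\sigma_j\,g_j(\lambda_j)\,D .
$$
Take reciprocal polynomials of degree $n$:
$$
(1-\bar\lambda_jz)\tilde R=(z-\lambda_j)\tilde R_j-\sigma_j\,\overline{g_j(\lambda_j)}\,\tilde D .
$$
At $z=\lambda_j$ this yields $\tilde R(\lambda_j)=-\overline{g_j(\lambda_j)}\tilde D(\lambda_j)$ when $\sigma_j\ne0$. By continuity the same holds when $\sigma_j=0$. Substituting in (9) proves the first claim.

Let $W_\zeta$ be the function $W$ at the perturbed point in (10). Near $\mu$, it converges uniformly to $W$ as $\zeta\to0$. The derivative $\partial/\partial\zeta$ of the left side of (10) is thus
$$
\tfrac12\big(W_\zeta(\mu+\zeta)-W_\zeta(\mu-\zeta)\big)=\zeta\,W'(\mu)+o(|\zeta|).
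$$
Integrating gives (10). ∎

Call a critical point $\lambda\in\overline{\mathbb D}^{\,q}$ of $\psi$ *bad* if $\psi(\lambda)>0$ and either some $|\lambda_j|=1$ or the Hessian at $\lambda$ is positive semidefinite. Note that $\psi$ is determined by $q$ and $\hat h$.

**Proposition 4.6 (Generic targets have no bad critical points).** *Let $\mathcal K$ be $S$-invariant of dimension $n$. There is a null set $\mathcal E(\mathcal K)\subset\mathcal K$ such that $\psi$ has no bad critical point whenever $q\ge n$ and $\hat h\in\mathcal K\setminus\mathcal E(\mathcal K)$.*

*Proof.* A countable union of null sets is null, so we may fix $q$.

*Step 1: bad points at which no $\lambda_j$ is a pole of $\mathcal K$.* Here every $M_{\lambda_j}$ is invertible on $\mathcal K$. Let the distinct values among the $\lambda_j$ be $\mu_1,\dots,\mu_u$ in $\mathbb D$ and $\nu_1,\dots,\nu_v$ on the unit circle.

Since $\psi>0$, we have $R\ne0$. Regard $R$ as having exactly $n-1$ zeros on the Riemann sphere, of which $n-1-\deg R$ are at infinity. The zeros of $\tilde R$ are their reflections in the circle. By Lemma 4.5, $R\tilde R$ vanishes at every $\lambda_j$. Hence $R$ vanishes at each $\nu_i$, and at one or both of $\mu_i$ and $1/\bar\mu_i$ for each $i$. These zeros are distinct, so
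$$
u+v\le n-1<q .
$$

If $v\ge1$, set $e=0$. If $v=0$, set $e=1$. In the latter case two trained poles coincide, say at $\mu_1$, and the Hessian is positive semidefinite. By (10), $W'(\mu_1)=0$. So $R$ has at least two zeros in $\{\mu_1,1/\bar\mu_1\}$, counted with multiplicity.

In both cases $R=QR_0$, where $\deg R_0\le n-1-u-v-e$ and $Q$ is a product of $u+v+e$ factors of the forms $z-\mu_i$, $1-\bar\mu_iz$ and $z-\nu_i$. There are finitely many choices for these forms and for the assignment of the values $\mu_i,\nu_i$ to the coordinates of $\lambda$. For each choice,
$$
\hat h=\Big(\prod_{j\le q}M_{\lambda_j}\Big)^{-1}\frac{QR_0}{D}
$$
is a smooth function of $(\mu,\nu,R_0)$. These parameters range over a manifold of real dimension
$$
2u+v+2(n-u-v-e)=2n-v-2e<2n .
$$
The possible targets $\hat h$ therefore form a null set.

*Step 2: arbitrary bad points.* Suppose some $\lambda_j$ is a pole of $\mathcal K$. Then $M_{\lambda_j}$ has a one-dimensional kernel on $\mathcal K$. Fix this coordinate, and replace $(\mathcal K,\hat h,n,q)$ by $(M_{\lambda_j}\mathcal K,\,M_{\lambda_j}\hat h,\,n-1,\,q-1)$.

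The new space is $S$-invariant, and it is nonzero because it contains $g$. The remaining coordinates form a bad critical point of the new problem. Indeed, the removed coordinate was in $\mathbb D$, and restriction preserves criticality and semidefiniteness.

Repeat until Step 1 applies. The original $\hat h$ then lies in the preimage of a null set under one of finitely many surjective linear maps. Such preimages are null. ∎

The fixed modes make every system generic. Observe that $\hat h=\mathbf H\Phi$, where $\Phi$ is the random sequence of Taylor coefficients of $\prod_{l}(z-\bar\varphi_l)/(1-\varphi_lz)$. Thus $\hat h$ is a sketch of the Hankel matrix, although the algorithm never computes it.

**Proposition 4.7 (The sketch is generic).** *Under Assumption 1, if $p\ge n$, then $\hat h\notin\mathcal E(\mathcal K)$ for almost every $\varphi\in\mathbb D^p$.*

*Proof.* First let $p=n$. Put $\pi(z)=\prod_l(z-\bar\varphi_l)$ and $\tilde\pi(z)=\prod_l(1-\varphi_lz)$. Then $\hat h=\tilde\pi(S)^{-1}\pi(S)h$ is a smooth function of the coefficients of the monic polynomial $\pi$.

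Let $\chi$ be the characteristic polynomial of $S|_{\mathcal K}$. Since $\chi(S)h=0$, the derivative at $\pi=\chi$ in a direction $\dot\pi$ of degree less than $n$ is $\tilde\chi(S)^{-1}\dot\pi(S)h$. This derivative is onto $\mathcal K$, because $h,Sh,\dots,S^{n-1}h$ is a basis. Monic polynomials near $\chi$ have their roots in $\mathbb D$. So the image of the map $\varphi\mapsto\hat h$ contains an open set.

By Sard's theorem, the real Jacobian determinant of this map is not identically zero. It is real analytic on $\mathbb D^n$, so it is nonzero almost everywhere. The map is thus a local diffeomorphism outside a null set, and preimages of null sets are null.

If $p>n$, the additional factors $M_{\varphi_l}$ are invertible for almost every $\varphi_l$. Fix them, apply the preceding argument to the preimage of $\mathcal E(\mathcal K)$ under their product, and use Fubini's theorem. ∎

**Corollary 4.8 (Global convergence of the reduced flow).** *Let $q\ge n$ and $\hat h\notin\mathcal E(\mathcal K)$. For almost every $\lambda(0)\in\mathbb D^q$, the reduced flow converges to a point where $\psi=0$.*

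*Proof.* By Lemmas 4.3 and 4.4 and Proposition A.1, every trajectory converges to a critical point in $\overline{\mathbb D}^{\,q}$. Suppose $\psi>0$ there. By Proposition 4.6, the limit lies in $\mathbb D^q$ and its Hessian has a negative eigenvalue.

The time-one map of the flow sends $\mathbb D^q$ into itself and has an invertible derivative everywhere. At such a limit its derivative is $\exp(-\nabla^2\psi)$, which has an eigenvalue larger than one. By Proposition A.2, only a null set of initial points has a limit of this kind. ∎

The last ingredient shows that one fixed step size gives convergence for all time. Suppose that $q=n$ and that the poles of $h$ are distinct. Then $h$ is a combination of $k_{a_1},\dots,k_{a_n}$ with nonzero coefficients. A *solution* $\omega^*=(\lambda^*,w^\circ)$ consists of an ordering $\lambda^*$ of the poles and the vector $w^\circ$ of these coefficients, padded with zeros on the fixed modes.

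**Proposition 4.9 (Linear convergence near a solution).** *Let $\mathcal P$ be a compact set of $\varphi\in\mathbb D^p$ whose entries differ from each other and from the poles of $h$. There are $\varrho,m,\gamma_1>0$ with the following property. Suppose that $\varphi\in\mathcal P$, that (3) holds with $\gamma\le\gamma_1$, and that some iterate satisfies*
$$
\|(\lambda,w)-\omega^*\|\le\varrho,\qquad \beta^2/2\le\Delta_j\le\beta^2\quad\text{for all }j,
$$
*for a solution $\omega^*$. From then on the iterates are stable, $f(\theta_t)\le1$, $f(\theta_{t+1})\le(1-m\eta)f(\theta_t)$, and $(\lambda_t,w_t)\to\omega^*$.*

See Appendix C for the proof.

## 5 Proofs of the main results

**Theorem 5.1.** *Let Assumptions 1–3 hold with $q\ge n$, and fix $\delta>0$. Suppose that either*

- *(a) $p\ge n$, and $h$ is arbitrary; or*
- *(b) $p=0$, and $h$ lies outside the null set $\mathcal E(\mathcal K)$.*

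*Then the following hold.*

1. *For every $\epsilon>0$ there are $T,\gamma>0$ such that, for all $\beta,\eta$ satisfying (3), with probability at least $1-\delta$ the iterates are stable up to $t_*=\lfloor T/\eta\rfloor$ and $f(\theta_{t_*})\le\epsilon$.*

2. *If $q=n$ and the poles of $h$ are distinct, there are $T,\gamma,m>0$ such that, for all $\beta,\eta$ satisfying (3), with probability at least $1-\delta$ all iterates are stable, $(\lambda_t,w_t)$ converges to a solution, and*
$$
f(\theta_t)\le e^{-m(\eta t-T)}\qquad\text{for all }t\ge T/\eta .
$$

*Proof.* In case (b), $\hat h=h$. In case (a), Proposition 4.7 applies. In both cases, then, $\hat h\notin\mathcal E(\mathcal K)$ almost surely. By Lemma 4.4, Corollary 4.8 and Fubini's theorem, the reduced flow almost surely stays in $\Omega$ at all finite times and converges to a zero of $\psi$.

For part 1, let $\mathcal G_T$ be the set of draws whose flow stays in $\Omega$ on $[0,T]$ and satisfies $\psi(\lambda(T))<\epsilon/2$. This set is open. Almost every draw lies in $\mathcal G_T$ for all large $T$, so its probability tends to one. Choose $T\ge1$ and a compact $\mathcal C\subset\mathcal G_T$ of probability at least $1-\delta$. On $\mathcal C$, Proposition 4.2 and the local Lipschitz continuity of $F$ give
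$$
f(\theta_{t_*})\le\psi(\lambda(T))+C'\gamma\le\epsilon
$$
when $\gamma$ is small enough.

For part 2, almost surely no fixed pole is a pole of $h$, so the operators $M_{\varphi_l}$ are invertible. The equation $\psi(\lambda)=0$ then says that $\prod_{j\le n}(S-\bar\lambda_jI)h=0$. The only monic polynomial of degree $n$ that annihilates $h$ is $\chi$. Hence the limit of the flow is an ordering of the true poles. Together with $\varphi$ it lies in $\Omega$, so $(\lambda(\tau),w^*(\lambda(\tau)))$ converges to a solution.

Choose $\mathcal P$ as in Proposition 4.9 with probability at least $1-\delta/2$, and take the resulting $\varrho,m,\gamma_1$. Redefine $\mathcal G_T$ by replacing the condition on $\psi$ with the condition that $(\lambda(T),w^*(\lambda(T)))$ be at distance less than $\varrho/2$ from a solution. As before, choose $T\ge1$ and a compact $\mathcal C\subset\mathcal G_T\cap\{\varphi\in\mathcal P\}$ of probability at least $1-\delta$.

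For small $\gamma$, Proposition 4.2 shows that iterate $t_*$ satisfies the hypotheses of Proposition 4.9. Thus, for $t\ge t_*$,
$$
f(\theta_t)\le(1-m\eta)^{t-t_*}\le e^{-m(\eta t-T)} . \qquad\blacksquare
$$

For real data, state-space models usually output $\operatorname{Re}(c^\top\xi_\ell)$. The corresponding loss is
$$
f_{\mathbb R}(\lambda,b,c)=\frac12\sum_{k\ge0}\Big(h_k-\operatorname{Re}\sum_jc_jb_j\bar\lambda_j^{\,k}\Big)^2 .
$$

**Theorem 5.2 (Real readout).** *Let the denominator $D$ in (2) be real, and let $q\ge n$ and $p=0$. For almost every real $h\in\mathcal K$, part 1 of Theorem 5.1 holds for gradient descent on $f_{\mathbb R}$.*

See Appendix D for the proof.

## 6 An illustrative example

We give an exact calculation in place of numerical experiments. It shows that the exceptional set in Proposition 4.6 can contain real systems with distinct poles.

Take $h=z^2/(1-a^3z^3)$ with $0<a<1$, so that $n=3$ and $S^3h=a^3h$. Let $q=3$ and $p=0$. The function $\psi$ is smooth in the elementary symmetric polynomials of $\lambda$. It is also unchanged when $\lambda$ is multiplied by $e^{2\pi i/3}$. Its only possible Taylor term of order one or two at the origin is therefore a multiple of $|\lambda_1+\lambda_2+\lambda_3|^2$. Applying (8) to $S^2h=1/(1-a^3z^3)$ identifies the multiple:
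$$
\psi(\lambda)=\frac{a^6}{2(1-a^6)}+\frac12|\lambda_1+\lambda_2+\lambda_3|^2+O(\|\lambda\|^3).
$$
So the origin is a suboptimal critical point with a positive semidefinite Hessian, and strict-saddle theory does not apply to it.

The origin is not a local minimum. If $\lambda_1,\lambda_2,\lambda_3$ are the three cube roots of $\zeta^3$, then
$$
\psi(\lambda)=\frac1{2(1-a^6)}\left|\frac{a^3-\zeta^3}{1-a^3\zeta^3}\right|^2,
$$
which decreases to zero as $\zeta$ runs from $0$ to $a$. By Propositions 4.6 and 4.7, adding three fixed random modes almost surely leaves no bad critical point. We have not determined whether fixed modes are ever necessary for convergence.

## Appendix A. Two results on gradient dynamics

**Proposition A.1 ([Łoj84]).** *Let $\psi$ be real analytic on an open set $U\subset\mathbb R^N$. Any solution of $\dot x=-\nabla\psi(x)$ that stays in a compact subset of $U$ for all positive times converges to a critical point of $\psi$.*

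**Proposition A.2 ([LPP+19]).** *Let $U\subset\mathbb R^N$ be open, and let $\Theta:U\to U$ be $C^1$ with $\det D\Theta\ne0$ everywhere. The points whose iterates converge to some fixed point at which $D\Theta$ has an eigenvalue of modulus larger than one form a null set.*

## Appendix B. Proof of Proposition 4.2

The trajectories from $\mathcal C$ over $[0,T]$ fill a compact subset of $\Omega$. Choose $\varrho_0>0$ so that its closed $2\varrho_0$-neighborhood lies in $\Omega$. On that neighborhood, $\kappa I\preceq G\preceq\kappa^{-1}I$ and $\|w^*\|\le E$ for some $\kappa,E>0$. Below, $C$ denotes constants that do not depend on $\beta$, $\eta$, $\gamma$ or the draw in $\mathcal C$.

Put $\alpha=\eta\beta^2\le\gamma$, $e_t=w_t-w^*(\lambda_t)$ and $d_t=\|\lambda_t-\lambda(\eta t)\|$. We show by induction that

$$
d_t\le\varrho_0,\qquad\|e_t\|\le E+1\qquad\text{for }t\le t_*. \tag{11}
$$

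This holds at $t=0$, where $w_0=0$. Assume it holds up to some $t<t_*$. For $s\le t$, the vectors $w_s$, $r_s=G(\lambda_s)e_s$ and $\nabla_\lambda F(\lambda_s,w_s)$ are bounded by $C$. In particular $\|\lambda_{s+1}-\lambda_s\|\le C\eta\le\varrho_0$, so each step stays in the neighborhood.

*Imbalance.* There are at most $T/\eta$ steps, so (6) gives $(1-C\eta)\beta^2\le\Delta_j\le\beta^2$ up to iteration $t+1$. Up to iteration $t$, Lemma 4.1 then gives
$$
|P_j/\beta^2-1|\le C(\eta+\beta^{-2})\le C\gamma .
$$

*Fast variables.* Using (6) and $\eta^2\le\alpha\gamma$,
$$
\|w_{s+1}-w_s+\alpha G(\lambda_s)e_s\|\le C\alpha\gamma\|e_s\| .
$$
For small $\gamma$, we have $\|I-\alpha G\|\le1-\alpha\kappa$ and $C\gamma\le\kappa/2$. Also, $w^*$ moves by at most $C\eta$ in one step. Hence $\|e_{s+1}\|\le(1-\alpha\kappa/2)\|e_s\|+C\eta$. Since $\eta/\alpha=\beta^{-2}$, for $s\le t+1$ we obtain

$$
\|e_s\|\le(1-\alpha\kappa/2)^sE+C\beta^{-2},\qquad \eta\sum_{s\le t}\|e_s\|\le C\beta^{-2}. \tag{12}
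$$

*Slow variables.* By (4), $\nabla_\lambda F(\lambda,w^*(\lambda))=\nabla\psi(\lambda)$. Comparing a gradient step with a time step $\eta$ of (5) gives
$$
d_{s+1}\le(1+C\eta)\,d_s+C\eta\|e_s\|+C\eta^2 .
$$
The discrete Grönwall inequality and (12) yield $d_{t+1}\le C(\beta^{-2}+\eta)\le C\gamma$. For small $\gamma$, this proves (11) at $t+1$.

Finally, $\eta t_*\ge1/2$, so
$$
(1-\alpha\kappa/2)^{t_*}\le e^{-\kappa\beta^2/4}\le C\gamma .
$$
Thus $d_{t_*}+\|e_{t_*}\|\le C\gamma$. Since $|T-\eta t_*|\le\eta$, the stated bounds follow. ∎

## Appendix C. Proof of Proposition 4.9

The residual vanishes at $\omega^*$, so the Hessian of $F$ there is the quadratic form
$$
(\dot\lambda,\dot w)\mapsto\Big\|\sum_{j\le d}\dot w_jk_{\lambda_j}+\sum_{j\le n}w_j^\circ\,\overline{\dot\lambda_j}\;zk_{\lambda_j}^2\Big\|^2 .
$$
The functions $k_\mu$ and $zk_\mu^2$ represent $u\mapsto u(\mu)$ and $u\mapsto u'(\mu)$. At distinct points they are linearly independent, by Hermite interpolation. Since $w_j^\circ\ne0$ for $j\le n$, the form is positive definite.

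There are finitely many solutions, and $\mathcal P$ is compact. So there are $m,L,\varrho_1>0$ such that the closed ball of radius $\varrho_1$ around each solution is stable and satisfies $mI\preceq\nabla^2F\preceq LI$. On this ball we have the Polyak–Łojasiewicz inequality

$$
\|\nabla F\|^2\ge2mF. \tag{13}
$$

Shrink $\varrho_1$ so that $F_0:=m\varrho_1^2/8\le1$, and set $\varrho=\frac12\varrho_1\sqrt{m/L}$. The given iterate then has $F\le F_0$.

We show by induction that every later iterate lies in the ball, has $F\le F_0$, and has $\beta^2/4\le\Delta_j\le\beta^2$. By strong convexity, such an iterate is within $\varrho_1/2$ of $\omega^*$. For small $\gamma$, it also satisfies $1\le P_j\le2\beta^2$ and $\eta|w_jr_j|\le1/4$. By (6), the increment of $w_j$ is therefore $-\eta z_jr_j$ with
$$
\operatorname{Re}z_j\ge\tfrac34P_j,\qquad |z_j|\le\tfrac54P_j .
$$
The full increment of $(\lambda,w)$ has norm at most $C\gamma\le\varrho_1/2$, so the step stays in the ball. Smoothness and $\eta P_j\le2\gamma$ give, for small $\gamma$,
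$$
\begin{aligned}
F^+&\le F-\eta\Big(1-\frac{L\eta}2\Big)\|\nabla_\lambda F\|^2-\eta\sum_j\Big(\frac34-L\eta P_j\Big)P_j|r_j|^2\\
&\le F-\frac\eta2\|\nabla F\|^2 .
\end{aligned}
$$
Summing over the steps taken since the given iterate yields $\sum_s\eta^2\|r_s\|^2\le2\eta F_0\le1/2$. By (6), each $\Delta_j$ has lost at most half its value. This completes the induction.

The descent inequality and (13) give $F^+\le(1-m\eta)F$. Strong convexity then gives convergence to $\omega^*$. ∎

## Appendix D. Proof of Theorem 5.2

Let $\psi$ denote the complex reduced loss with $2q$ trained poles. Let $\Omega_{\mathbb R}$ be the set of $\lambda\in\mathbb D^q$ for which the $2q$ numbers $\lambda_j,\bar\lambda_j$ are distinct.

The model's impulse response is $\frac12\sum_j(w_jk_{\lambda_j}+\bar w_jk_{\bar\lambda_j})$. The projection of a real $h$ onto the complex span of these kernels is real, so it has this form. Hence (4) holds on $\Omega_{\mathbb R}$ with reduced loss $\psi_{\mathbb R}(\lambda)=\psi(\lambda,\bar\lambda)$. Lemma 4.1 and Proposition 4.2 apply unchanged, since they use only (4) and the relation $w_j=b_jc_j$.

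Conjugation symmetry gives $\partial\psi_{\mathbb R}/\partial\lambda_j=2\,\partial\psi/\partial\lambda_j$, where the right side is evaluated at $(\lambda,\bar\lambda)$. So $(\lambda,\bar\lambda)$ follows the complex reduced flow at twice the speed. By the proof of Lemma 4.4, both $\mathbb D^q$ and $\Omega_{\mathbb R}$ are forward invariant.

It remains to repeat Proposition 4.6 in the real $n$-dimensional space of real elements of $\mathcal K$.

In Step 1, the numerator $R$ is now real, so its zeros are closed under conjugation. Each distinct set $\{\lambda_j,\bar\lambda_j\}$ contributes as follows.

| Location | Real parameters | Forced zeros of $R$ |
|---|---|---|
| nonreal, in $\mathbb D$ | 2 | 2 |
| real, in $\mathbb D$ | 1 | 1 |
| nonreal, on the circle | 1 | 2 |
| $\pm1$ | 0 | 1 |

There are at most $n-1<q$ such sets, so two of them coincide. Conjugating a coordinate is an isometry that preserves $\psi_{\mathbb R}$, so we may assume $\lambda_1=\lambda_2=\mu$. The proof of (10) gives the same expansion for $\psi_{\mathbb R}$, with the quadratic term doubled. If all coordinates lie in $\mathbb D$, a positive semidefinite Hessian thus forces $W'(\mu)=0$, and hence at least one more zero of $R$.

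At every bad point, the number $Z$ of forced zeros therefore exceeds the number $Y$ of real location parameters. The remaining factor of $R$ has $n-Z$ real coefficients. The possible targets lie in finitely many smooth images of manifolds of dimension $Y+n-Z<n$, so they form a null set.

In Step 2, remove a coordinate that is a pole of $\mathcal K$ by applying the real operator $M_{\lambda_j}M_{\bar\lambda_j}$. It lowers the dimension by at least one, so $q\ge n$ is preserved. It also maps the real elements of $\mathcal K$ onto the real elements of its image, so preimages of null sets are null.

Thus $\psi_{\mathbb R}$ has no bad critical point for almost every real $h\in\mathcal K$. The proofs of Corollary 4.8 and of part 1 of Theorem 5.1 now apply with $\psi_{\mathbb R}$ and $\Omega_{\mathbb R}$. ∎
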